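\documentclass{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newcommand{\wG}{\widehat{G}}

\begin{document}
\title[Balanced extensions]{A Threshold for Balanced Extensions of
Dictatorship, Plurality, and Union-of-the-Tops}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The \textbf{balanced extension} of a social choice correspondence is the
smallest correspondence that contains it and is unaffected when two
individuals transpose the same two adjacent alternatives in opposite
directions. We study the extensions of dictatorship, plurality, and
union-of-the-tops at a uniformly random profile of strong orderings, as the
number of alternatives grows and the ratio of individuals to alternatives
tends to a finite $\lambda$. All three change abruptly at one explicit
constant, $\lambda^*\approx 0.216$. For $\lambda<\lambda^*$ they select, in
the limit, fewer than two alternatives on average, a vanishing fraction of
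the alternatives, and an explicit fraction less than one, respectively. For
$\lambda>\lambda^*$ each selects every alternative with probability tending
to one. The case $\lambda=\lambda^*$ is not treated.
\end{abstract}

\maketitle

\section{Introduction}

We ask how much must be added to the choice sets of a rule to make it
balanced. Kelly and Qi (2018), who introduced balancedness, show that with
three or more alternatives no balanced correspondence satisfies both
tops-only and the Pareto condition. Their examples of unbalanced tops-only
rules are dictatorship, plurality, and union-of-the-tops. Any of these can be
repaired by selecting more alternatives, but the repaired rule is of no use
if it has to select all of them. We find the number of individuals at which
this starts to happen at almost every profile, when there are many
alternatives.

There is a set $X$ of $m$ \textbf{alternatives} and a set $N=\{1,\dots,n\}$
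of $n\geq2$ \textbf{individuals}. A \textbf{profile} $u$ gives each $i$ a
strong ordering $u(i)$ of $X$, whose $k$th ranked element is $u(i)[k]$. A
\textbf{social choice correspondence} assigns a non-empty subset of $X$ to
every profile. The \textbf{dictatorship} $G_i$ selects $\{u(i)[1]\}$,
\textbf{union-of-the-tops} is $G_T(u)=\bigcup_iG_i(u)$, and
\textbf{plurality}, $G_{Pl}$, selects the alternatives most often ranked
first.

Suppose $x$ is immediately above $y$ for $i$, and $y$ is immediately above
$x$ for $j$. Interchanging $x$ and $y$ in both orderings is a
\textbf{transposition pair}. Write $v\sim u$ if some sequence of
transposition pairs leads from $u$ to $v$. This is an equivalence relation,
and $G$ is \textbf{balanced} if it is constant on each equivalence class. The
\textbf{balanced extension} of $G$ is
\[
\wG(u)=\bigcup_{v\sim u}G(v).
\]
It is modelled on the minimal monotonic extensions of Sen (1995) and Erdem
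and Sanver (2005).

\textbf{Theorem 1.} $\wG$ is the smallest balanced correspondence containing
$G$. It inherits from $G$ each of anonymity, neutrality, and the Pareto
condition.

\textbf{Proof:} Clearly $\wG$ is balanced and contains $G$. If $H$ also has
these properties and $v\sim u$, then $G(v)\subseteq H(v)=H(u)$. Relabeling
individuals or alternatives preserves $\sim$. A transposition pair does not
change how many individuals prefer one alternative to another, so it
preserves Pareto dominance. \ $\square$

Section 2 states our results on the size of $\wG$ at a random profile.
Sections 3 to 5 develop the tools. The last two sections treat the two sides
of the threshold, and we close with a comparison to earlier work.

\section{Tops-only}

One transposition pair can make another possible.

\textbf{Example 1.} Let $u$ be
\begin{center}
\begin{tabular}{|c|c|c|}
\hline
$1$ & $2$ & $3$ \\ \hline
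$x$ & $y$ & $x$ \\
$y$ & $z$ & $z$ \\
$z$ & $x$ & $y$ \\ \hline
\end{tabular}
\end{center}
No single transposition pair changes the top of individual 1. But once 2 and
3 have transposed $x$ and $z$, individuals 1 and 2 can transpose $x$ and $y$.
So $y\in\wG_1(u)$.

How far do such chain reactions go? From now on $u$ is uniformly distributed
over all profiles, and $m\to\infty$ with $n=n(m)$. Put
\[
f(q)=\sum_{k\geq1}\frac{q^{k-1}}{1-q^k}=\sum_{k\geq1}d(k)q^{k-1},
\qquad
\lambda^*=\max_{0<q<1}\frac{-\ln(1-q)}{f(q)},
\]
where $d(k)$ is the number of divisors of $k$. Numerically,
$\lambda^*\approx0.216$.

\textbf{Theorem 2.} Suppose $n/m\to\lambda$ with $0\leq\lambda<\lambda^*$.
Let $q$ be the smallest solution in $[0,1)$ of $q=1-\exp(-\lambda f(q))$.
Then $q<1/2$, and:

(a) The set of ranks $\{k:u(1)[k]\in\wG_1(u)\}$ converges in total variation
to a random set containing each $k\geq1$ independently with probability
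$q^{k-1}$. The expected size of $\wG_1(u)$ tends to $1/(1-q)<2$.

(b) $|\wG_T(u)|/m\to1-\exp(-\lambda/(1-q))$ in probability.

(c) $|\wG_{Pl}(u)|/m\to0$ in probability.

\textbf{Theorem 3.} Suppose $\liminf n/m>\lambda^*$. With probability tending
to one, $\wG_1(u)=\wG_T(u)=X$. If also $n=O(m)$, then $\wG_{Pl}(u)=X$ with
probability tending to one.

The change is discontinuous. As $\lambda$ rises to $\lambda^*$, the limiting
mean in (a) rises only to about $1.92$, and the fraction in (b) to about
$0.34$.

Kelly and Qi show that a non-constant balanced correspondence has no
ineffective individual. By Theorem 2(a) this is compatible with extreme
inequality: if $n=o(m)$, the balanced, neutral, Paretian correspondence
$\wG_1$ agrees with a dictatorship at almost all profiles. Above the
threshold, a balanced correspondence that merely always \emph{includes} the
top of individual 1 excludes nothing at almost all profiles.

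Kelly (2019) says $G$ satisfies \textbf{tops-in} if it contains $G_T$. He
shows that tops-in, balancedness, and the Pareto condition characterize the
Pareto correspondence for $m=3$, and gives counterexamples with more
alternatives. The threshold decides when his characterization is restored at
almost all profiles.

\textbf{Corollary.} If $\liminf n/m>\lambda^*$, then with probability tending
to one all balanced tops-in correspondences select exactly the Pareto optimal
alternatives at $u$. If $n/m\to\lambda\in(0,\lambda^*)$, then $\wG_T$
satisfies Kelly's three conditions, anonymity, and neutrality, yet the
fraction of Pareto optimal alternatives it omits tends in probability to
$\exp(-\lambda/(1-q))$.

\textbf{Proof:} All alternatives are Pareto optimal with probability at least
$1-m^22^{-n}$. Apply Theorems 1, 2(b), and 3. \ $\square$

In the proofs $m$ is always sufficiently large, and
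\[
R=2\lceil(\ln m)^2\rceil,\qquad t=\lceil(\ln\ln m)^2\rceil,\qquad
M=m^{1/100}.
\]
Note that $R^{O(t)}=m^{o(1)}$.

\section{Segments}

We first bound the reach of transposition pairs at a fixed profile $u$. A
\textbf{segment} of individual $i$ is a list $z_0,\dots,z_\ell$ of
alternatives in consecutive ranks of $u(i)$, highest first, whose
\textbf{length} $\ell$ satisfies $1\leq\ell\leq R$. Its \textbf{output} is
the ordered pair $(z_0,z_\ell)$. Its \textbf{inputs} are the reversed pairs
$(z_b,z_a)$ with $a<b$ and $(a,b)\neq(0,\ell)$. There are fewer than $R^2$
inputs, and each contains one of the \textbf{interior} alternatives
$z_1,\dots,z_{\ell-1}$.

Let $S$ be a set of ordered pairs. An \textbf{$S$-chain} for $i$ is a
sequence $w_0,\dots,w_k$, with $k\geq2$, that descends in $u(i)$ and has
$(w_{r+1},w_r)\notin S$ for all $r$. A segment is \textbf{open} for $S$ if no
$S$-chain for its owner leads from $z_0$ to $z_\ell$. Openness depends only
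on which inputs lie in $S$, and it survives enlarging $S$. Define an
increasing sequence by
\[
S_0=\varnothing,\qquad
S_{s+1}=\{\text{outputs of segments open for }S_s\},\qquad
S_\infty=\bigcup_sS_s.
\]
Informally, $(x,y)\in S_\infty$ means that someone may be able to bring $x$
immediately above $y$.

\textbf{Lemma 1.} Suppose no segment of length at least $R/2$ is open for
$S_\infty$. If $u(i)[k]\in\wG_i(u)$, then $k\leq R$ and
$(u(i)[k],u(i)[j])\in S_\infty$ for all $j<k$.

\textbf{Proof:} Alternatives at least $R/2$ ranks apart are joined by an
$S_\infty$-chain: cut the interval between them into segments with lengths in
$[R/2,R]$ and concatenate their chains.

We claim that if $v\sim u$, and some individual has $x$ above $y$ at $u$ but
$y$ above $x$ at $v$, then $(y,x)\in S_\infty$. Suppose this holds at $v$.
Then all $S_\infty$-chains still descend at $v$. Let $b$ be immediately above
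$a$ in some $v(h)$. If $a$ is above $b$ in $u(h)$, then $(b,a)\in S_\infty$
by assumption. Otherwise there is no $S_\infty$-chain for $h$ from $b$ to
$a$. So $(b,a)$ is the output of an open segment, and again
$(b,a)\in S_\infty$. A transposition pair at $v$ can raise $y$ over $x$ only
if someone has $y$ immediately above $x$. The claim follows by induction.

This gives the second conclusion. If $k>R$, the last link of a chain from
$u(i)[1]$ to $u(i)[k]$ would contradict it. \ $\square$

For the converse, different uses of an individual must not interfere. A
\textbf{scaffold} of depth at most $s\geq1$ for a pair consists of a
\textbf{root} segment with that output, a set $A$ of its inputs for which it
is open, and a scaffold of depth at most $s-1$ for each member of $A$. (For
$s=1$, $A$ is empty.) All the segments involved must belong to different
individuals.

\textbf{Lemma 2.} Suppose $(x,y)$ has a scaffold. From any profile at which
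its segments are intact, transposition pairs acting only inside those
segments can bring $x$ immediately above $y$ in the root.

\textbf{Proof:} Use induction on depth. Draw an arc from $z_a$ to $z_b$ in
the root whenever $(z_b,z_a)$ is an input outside $A$. We aim for this
ordering: the interior alternatives not reachable from $x$, then $x$, then
$y$, then the reachable interior alternatives, with each group in its
original order. Since $y$ is not reachable, no arc is reversed.

Move to this ordering by adjacent transpositions, interchanging each pair at
most once. Whenever $z_b$ is to pass $z_a$, we have $(z_b,z_a)\in A$. Its
scaffold is so far unused. By induction it brings $z_b$ immediately above
$z_a$ for another individual, and a transposition pair then makes the
required change. \ $\square$

In particular, $u(i)[k]\in\wG_i(u)$ if the pairs $(u(i)[k],u(i)[j])$, $j<k$,
have scaffolds on disjoint sets of individuals other than $i$.

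\section{The threshold}

Let $\pi_\ell(p)$ be the probability that a segment of length $\ell$ is open
when its inputs lie in $S$ independently with probability $p$. In this
definition any $\ell\geq1$ is allowed. Each $\pi_\ell$ is a non-decreasing
polynomial on $[0,1]$. Put $\varphi(p)=1-\exp(-\lambda f(p))$. Part (a) below
is a form of the formula of Simon, Crippa, and Collenberg (1993) for random
acyclic digraphs.

\textbf{Lemma 3.} (a) $\sum_{\ell\geq1}\pi_\ell(p)=f(p)$ for $0\leq p<1$.

(b) If $0\leq\lambda<\lambda^*$, the smallest fixed point $q$ of $\varphi$
has $q<1/2$ and $\varphi'(q)<1$. If $\lambda>\lambda^*$, then $\varphi(p)>p$
on $[0,1)$.

\textbf{Proof:} (a) The case $p=0$ is clear. Otherwise, draw each arc
$a\to b$ between integers $0\leq a<b$ independently with probability $1-p$.
Then $\ell$ is unreachable from $0$ with probability $p\pi_\ell(p)$. Scan the
integers in order. When $k$ have been reached, counting $0$, the next is
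missed with probability $p^k$. So on average $p^k/(1-p^k)$ are missed before
another is reached. Sum over $k$ and divide by $p$.

(b) Put $s=-\ln(1-p)$ and $F(s)=f(p)$. Fixed points are the solutions of
$s/F(s)=\lambda$. Grouping the terms of $f(p)=\sum_{a,b\geq1}p^{ab-1}$ by
$k=\min(a,b)$ gives Clausen's form
\[
F(s)=\sum_{k\geq1}\frac{p^{k^2-1}+p^{k^2+k-1}}{1-p^k}.
\]
The first term is $2\exp(s)-1$. The rest is a sum of functions $p^a/(1-p^k)$
with $a\geq k$, and
\[
\frac{d}{ds}\,\frac{p^a}{1-p^k}
=\frac{p^{a-1}}{1+p+\dots+p^{k-1}}\left(a+\frac{kp^k}{1-p^k}\right)
\]
is increasing. So $F$ is strictly convex, and $sF'(s)-F(s)$ increases
strictly from $-1$. It is positive at $s=\ln2$, where $F=f(1/2)<3.22$ and
$F'=f'(1/2)/2>4.8$. (Ten terms of the divisor series give the second bound.)

Thus $s/F(s)$ increases to its maximum $\lambda^*$ at some $s^*<\ln2$ and
then decreases. For $\lambda<\lambda^*$ the smallest solution has $s<s^*$,
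and there $\varphi'(q)=sF'(s)/F(s)<1$. The last assertion is immediate from
the definition of $\lambda^*$. \ $\square$

The finite version of this recursion is
\[
\varphi_m(p)=1-\exp\Big(-\frac nm\sum_{\ell\leq R}\pi_\ell(p)\Big),\qquad
q_0=0,\qquad q_{s+1}=\varphi_m(q_s).
\]

\textbf{Lemma 4.} Let $n/m\to\lambda<\infty$. If $\lambda<\lambda^*$, then
$q_t\to q$, $\limsup\varphi_m'(q_t)<1$, and $q_{t+1}-q_t=o(R^{-8})$. If
$\lambda>\lambda^*$, then $q_t\geq1-1/m$.

\textbf{Proof:} Uniformly on compact subsets of $[0,1)$, we have
$\varphi_m\to\varphi$ and $0\leq\varphi_m'\leq\varphi'+o(1)$. The inequality
holds because the omitted terms $\pi_\ell$ are non-decreasing.

\textbf{Case 1.} $\lambda<\lambda^*$. There are $\theta<1$ and a fixed
neighborhood of $q$ in $[0,1)$ that $\varphi_m$ maps into itself with
derivative at most $\theta$. The iterates of $\varphi$ from $0$ tend to $q$,
so $q_s$ enters this neighborhood after a bounded number of steps. The claims
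follow, since $\theta^t=o(R^{-8})$.

\textbf{Case 2.} $\lambda>\lambda^*$. After a bounded number of steps
$\delta=1-q_s$ is below any prescribed positive constant. A segment is open
if all $\ell-1$ inputs containing $z_0$ lie in $S$. Hence
\[
\sum_{\ell\leq R}\pi_\ell(q_s)\geq\sum_{\ell\leq R}(1-\delta)^{\ell-1}
\geq\tfrac12\min(R,1/\delta).
\]
For small $\delta$ this gives $1-q_{s+1}\leq\max(1/m,\delta^2)$. So
$O(\ln\ln m)$ more steps suffice. \ $\square$

\section{Random profiles}

In this section $n=O(m)$. Call $u$ \textbf{sparse} if no pair is the output
of more than $R^2$ segments. Each of these counts is binomial with mean
$O(R)$, so sparseness fails with probability smaller than any power of $1/m$.
Two alternatives are \textbf{near} for $i$ if they are at most $R$ ranks
apart in $u(i)$.

We will reveal $u$ gradually. A \textbf{history} records the complete
orderings of some \textbf{exposed} individuals, a list of \textbf{marked}
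alternatives, and a set of \textbf{asked} pairs. Of two marked alternatives,
the one marked later is the \textbf{younger}. At the start we expose either a
fixed set of individuals, or everyone who has one of two given alternatives
in the top $R$ ranks. We may mark alternatives at any time.

An \textbf{inquiry} asks a previously unasked pair $(x,y)$ of marked
alternatives. It \textbf{finds} all segments with output $(x,y)$ that belong
to unexposed individuals, exposes their owners, and marks their interior
alternatives. It \textbf{strikes} $w$ if $w$ is the younger of two previously
marked alternatives, other than $\{x,y\}$, that are near for a newly exposed
individual. The inquiry is \textbf{regular} if:
\begin{enumerate}
\item it finds at most $R^2$ segments;
\item their interior alternatives are all distinct and were unmarked;
\item no input of a found segment is near for an exposed individual, old or
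new, other than its owner; and
\item it strikes nothing.
\end{enumerate}
If (1) fails we abandon the procedure; this never happens at a sparse
profile. All our histories will have at most $M$ exposed individuals, $M$
marked alternatives, and $M$ asked pairs.

\textbf{Lemma 5.} Conditional on any such history, the next inquiry has the
following properties.

(a) The numbers of found segments of lengths $1,\dots,R$ are within total
variation distance $m^{-1/3}$ of independent Poisson variables with mean
$n/m$.

(b) For $r\geq1$, it strikes at least $r$ alternatives with probability at
most $m^{-r/3}$.

(c) It is irregular with probability at most $m^{-1/3}$.

\textbf{Proof:} The unexposed orderings are independent and uniform on a set
$\Omega$. This consists of the orderings that have no segment with an asked
output and would not have been exposed at the start because of their top
ranks. Let $E_\ell$ be the event that $x$ is exactly $\ell$ ranks above $y$.
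For a uniform ordering and $\ell\leq R$,
\[
\Pr(E_\ell)=\frac{m-\ell}{m(m-1)},
\]
and both $\Pr(\Omega)$ and $\Pr(\Omega\mid E_\ell)$ are $1-O(MR/m)$. Indeed,
$E_\ell$ rules out the output $(y,x)$, and every other excluded event has
probability $O(R/m)$, with or without $E_\ell$.

(a) There are $n-O(M)$ unexposed individuals. Each gives at most one segment,
which has length $\ell$ with probability $(1+O(MR/m))/m$. The usual Poisson
approximation has error $O(MR^2/m)$.

(b) Choose $r$ struck alternatives and an older partner for each, in at most
$M^{2r}$ ways. These $r$ edges form a forest, as their younger ends differ.
Partition them, in at most $M^r$ ways, into groups that are to be near for
different newly exposed individuals.

Placing vertices one at a time shows that the $a$ edges of a forest of this
size are all near in a uniform ordering with probability at most $(3R/m)^a$.
A newly exposed individual also has $\{x,y\}$ near, and any two distinct
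edges form a forest. So the expected number of individuals who can serve a
group of $a$ edges is at most
\[
2n(3R/m)^{\max(a,2)}\leq m^{-0.45a}.
\]
By independence, the probability in question is at most
$M^{3r}m^{-0.45r}=m^{-0.42r}$.

(c) Condition (1) fails with probability smaller than any power of $1/m$.
Condition on the owners and lengths of at most $R^2$ found segments, and on
the orderings of all owners but one. The last ordering has density at most
$2$ relative to the uniform distribution on $E_\ell$. Under that
distribution, an interior alternative is uniform over at least $m-3$ values,
even given one other member of the segment. Only $O(M)$ values violate (2),
and for a given input only $O(MR)$ violate (3). So (2) or (3) fails with
probability $O(MR^5/m)$. By the proof of (b), (4) fails with probability at
most $m^{-0.42}$. \ $\square$

A pair of marked alternatives is \textbf{fresh} if it is unasked and is not
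the output of a segment of an exposed individual. Three facts follow from the
definitions.
\begin{itemize}
\item Asking a fresh pair finds all segments with that output.
\item After a regular inquiry, the inputs of the found segments are distinct
and fresh, and their younger members are newly marked.
\item A fresh pair other than the one asked stays fresh unless its younger
member is struck.
\end{itemize}

To \textbf{probe} a pair to depth $s$, ask it and then, if $s>1$, probe each
input of each found segment to depth $s-1$. Stop at the first irregular
inquiry. For $s\leq t+1$ this takes $m^{o(1)}$ inquiries. If the pair is
fresh and all inquiries are regular, the probe determines its membership in
$S_1,\dots,S_s$. If the pair lies in $S_s$, the probe also yields a scaffold
of depth at most $s$ on newly exposed individuals, since nobody is exposed
twice.

In the \textbf{ideal tree}, every pair has an independent Poisson($n/m$)
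number of segments of each length up to $R$, and every input is a new pair.
By induction and Poisson thinning, a pair there lies in $S_s$ with
probability $q_s$. By Lemma 5, any sequence of $m^{o(1)}$ inquiries can be
coupled with independent ideal answers so that, with probability at least
$1-m^{-1/4}$, all are regular and have the ideal answers.

\section{Extensions: $\lambda<\lambda^*$}

Let $n/m\to\lambda<\lambda^*$. Probes describe $S_t$, but Lemma 1 concerns
$S_\infty$. We must exclude a chain reaction that starts in some rare place
and then spreads.

Call a pair \textbf{late} if it lies in $S_\infty\setminus S_t$. For late
$e$, let $\tau$ be the first time with $e\in S_\tau$, and choose a segment
$I(e)$ with output $e$ that is open for $S_{\tau-1}$. If $\tau=t+1$, call $e$
a \textbf{seed}. Otherwise $I(e)$ is not open for $S_t$, so it has an input
in $S_{\tau-1}\setminus S_t$. If it has exactly one, $e$ is a \textbf{link}
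and that input is its \textbf{child}. If it has more, $e$ is a \textbf{fork}
and we choose two as its children. The \textbf{descendants} of $e$ are $e$,
its children, their children, and so on.

We count attempts to verify such a structure. A \textbf{single task} is an
unasked pair of marked alternatives, thought of as the claim that the pair is
late. A \textbf{double task} consists of two fresh pairs with the same
younger member, thought of as the claim that one lies in $S_\infty$.

A \textbf{run} starts from a history of size $m^{o(1)}$ and a stack. The
stack holds either one single task, or double tasks with distinct younger
members. Each step removes the top task and takes one of the options below.
Found segments are numbered in order of length, with ties broken by owner.
For a single task $e$ the options are:
\begin{itemize}
\item \textbf{Seed.} Probe $e$ to depth $t+1$. Require that some found
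segment be open for $S_t$ and that none be open for $S_{t-1}$.
\item \textbf{Link} (at most $R^4$ options). Name, by number, a segment and
one input $g$ of it. Ask $e$, and probe all inputs of found segments except
$g$ to depth $t$. Require that no found segment be open for
$S_t\setminus\{g\}$ and that the named one be open for $S_t\cup\{g\}$. Put
$g$ on the stack.
\item \textbf{Fork} (at most $R^6$ options). Name a segment and two of its
inputs. Ask $e$ and put both inputs on the stack as single tasks.
\end{itemize}
For a double task they are:
\begin{itemize}
\item \textbf{Early.} Probe both pairs to depth $t$. Require that one lie in
$S_t$.
\item \textbf{Late} (two options). Put one of the pairs on the stack as a
single task.
\end{itemize}
The run fails if a requirement is not met or a named object does not exist.
There is one exception. If an inquiry is irregular, the step is a
\textbf{fault} and ends at once, with nothing required and nothing added. All
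tasks containing a pair that is no longer fresh are then discarded, and the
run goes on unless it has been abandoned. A run is \textbf{complete} if it
empties the stack within $m^{1/200}$ steps. This limit keeps histories within
the bounds of Section 5.

Apart from an initial single task, the pairs on the stack are always distinct
and fresh. Each alternative is the younger member in at most two tasks,
because at most two inputs of any found segment are added. So a fault that
strikes $r$ alternatives discards at most $2r$ further tasks.

\textbf{Lemma 6.} Put $\sigma=R^{-8}$ and $\beta=4/5$. Give a stack of $a$
single and $b$ double tasks the weight $\sigma^a\beta^b$. There is a constant
$\gamma>1$ such that, conditional on the initial history,
\[
\mathbb{E}\sum_{\text{complete runs}}
\gamma^{\#\text{steps}}\,m^{\#\text{faults}/10}
\leq\text{weight of the initial stack}.
\]

\textbf{Proof:} Give a step that does not end in failure or abandonment the
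value $\gamma\cdot(\text{new weight})/(\text{old weight})$, multiplied by
$m^{1/10}$ if it is a fault. By induction on the number of steps remaining,
it suffices to show that the expected value of a step, summed over its
options, is at most $1$.

There are $m^{o(1)}$ options, each with $m^{o(1)}$ inquiries. By Lemma 5,
faults contribute at most
\[
m^{1/10+o(1)}\sum_{r\geq0}m^{-\max(r,1)/3}\sigma^{-2r-1}=o(1).
\]

For steps without a fault we use the ideal tree, with error $m^{-1/4}$ per
option. There the seed requirement has probability $q_{t+1}-q_t$. By Russo's
formula, $\pi_\ell'(q_t)$ is the expected number of inputs whose membership
alone decides whether a segment of length $\ell$ is open. The link
probabilities therefore sum to at most
\[
(1-q_{t+1})\,\frac nm\sum_{\ell\leq R}\pi_\ell'(q_t)=\varphi_m'(q_t),
\]
where $1-q_{t+1}$ is the probability that no other segment is open. By Lemma
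4, the total for a single task is at most
\[
\gamma\Big(\frac{q_{t+1}-q_t}{\sigma}+\varphi_m'(q_t)+R^6\sigma\Big)+o(1)
=\gamma\varphi_m'(q_t)+o(1).
\]
For a double task, since $q<1/2$, it is at most
\[
\frac{\gamma}{\beta}\big(1-(1-q_t)^2+2\sigma\big)+o(1)
\leq\frac{15}{16}\gamma+o(1).
\]
Both are below $1$ if $\gamma$ is close enough to $1$. \ $\square$

Suppose $u$ is sparse, every single task $e$ is late with $I(e)$ belonging to
an unexposed individual, and every double task has a member in $S_\infty$.
The \textbf{true run} treats each single task according to its actual type,
segment, and children. It treats a double task as Early if one member lies in
$S_t$, and otherwise selects a late member. Every requirement is then met,
and the suppositions persist because stacked pairs are fresh. Started from
one single task $e$, the steps of the true run handle distinct descendants of
$e$. If there is no fault, they handle all of them.

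A fault may cut a true run short. The next lemma lets us resume. For a pair
$e$ and a set $J$ of individuals, let $B(e,J)$ be the smallest set of
alternatives that contains both members of $e$, and that contains a segment
of a member of $J$ whenever it contains both ends.

\textbf{Lemma 7.} With probability $1-O(m^{-2})$, we have
$|B(e,J)|\leq(2|J|+10)R$ for all $e$ and all $J$ with $|J|\leq M$.

\textbf{Proof:} The set can be built from $e$ by repeatedly adding a segment
whose ends are already present and whose interior is non-empty and entirely
new. Let $s=|J|$. If the bound fails, there are at least $r=2s+9$ additions.

Describe each of the first $r$ by its owner, its length, and the places of
its ends in the current list. There are at most $sR(2+rR)^2\leq m^{0.05}$
descriptions per addition. If the lengths total $a$, the new alternatives can
be named in at most $m^{a-r}$ ways. This prescribes $a$ adjacencies, all
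distinct because each involves an alternative new at that addition. They hold
with probability at most $(m-a)^{-a}\leq2m^{-a}$. So the probability of
failure is at most $\sum_s2m^2n^sm^{-0.95(2s+9)}=O(m^{-2})$. \ $\square$

Let $K=\lceil m^{1/300}\rceil$. Call $u$ \textbf{good} if it is sparse, every
late pair has fewer than $K$ descendants, and no segment of length at least
$R/2$ is open for $S_\infty$.

\textbf{Lemma 8.} The profile is good with probability $1-O(m^{-2})$.

\textbf{Proof:} We may restrict attention to sparse profiles satisfying the
conclusion of Lemma 7. Such a profile can fail to be good in two ways.

\textbf{Case 1.} Some late pair has at least $K$ descendants. Take such a
pair $e$ with the smallest $\tau$. Its children enter earlier, so $e$ has
fewer than $2K$ descendants. Starting from the empty history, we perform up
to $50$ runs in succession, stopping after any that has more than $R$ steps.

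Before each run, let $J$ be the set of exposed individuals and $B=B(e,J)$.
Both have size $m^{o(1)}$. Call a descendant $g$ of $e$ an \textbf{exit} if
$g\in B\times B$ and the owner of $I(g)$ is unexposed. A descendant in
$B\times B$ that is not an exit has its children in $B\times B$. So every
descendant of $e$ lies in $B\times B$ or descends from an exit. Since
$K>(R+1)|B|^2$, some exit $g$ has more than $R$ descendants. It is unasked,
since otherwise the owner of $I(g)$ would be exposed. Mark its members and
perform the true run from $g$. This run is complete, and it has either a
fault or more than $R$ steps.

We thus obtain either $50$ runs with at most $R$ steps and a fault in each,
or fewer such runs followed by one with more than $R$ steps. Now count all
sequences of complete runs of these two kinds. There are at most $m^2$
choices of $e$. Each run starts from one of $m^{o(1)}$ pairs determined by
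$e$ and the preceding history. By repeated use of Lemma 6, the expected
number of sequences is at most
\[
m^2\Big(\big(m^{-1/10+o(1)}\big)^{50}+m^{o(1)}\gamma^{-R}\Big)=O(m^{-2}).
\]

\textbf{Case 2.} All late pairs have fewer than $K$ descendants, but some
segment $z_0,\dots,z_\ell$ with $\ell\geq R/2$ is open for $S_\infty$. There
are at most $nmR$ choices of its owner and ranks. Expose the owner, mark
$z_0$ and $z_\ell$, and then mark the interior. For each interior $z$, the
pairs $(z,z_0)$ and $(z_\ell,z)$ form a double task. One of them lies in
$S_\infty$, since $z_0,z,z_\ell$ is not a chain. The true run on these tasks
is complete within $R(K+1)$ steps. By Lemma 6, this case has probability at
most $nmR\beta^{R/2-1}=O(m^{-2})$. \ $\square$

\textbf{Proof of Theorem 2:} Lemma 3 gives $q<1/2$. Suppose we have initially
exposed a set $J$ of at most $R^2$ individuals and marked the alternatives in
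their top $R$ ranks. Suppose also that the pairs
\begin{equation}\label{top}
(u(i)[k],u(i)[j]),\qquad i\in J,\quad j<k\leq R,
\end{equation}
are distinct and fresh. There are at most $R^4$ of them. If $u$ is good and
one of them is late, the true run from it is complete. By Lemma 6 this has
conditional probability at most $R^4\sigma=R^{-4}$.

Now probe all these pairs to depth $t$. Except with probability $m^{-1/4}$,
their memberships in $S_t$ agree with independent trials of probability
$q_t$, and those in $S_t$ have scaffolds on disjoint sets of individuals
outside $J$. Apply Lemmas 1 and 2. At good profiles, outside an event of
conditional probability $O(R^{-4})$, we obtain:

($*$) For $i\in J$, $u(i)[k]\in\wG_i(u)$ exactly when $k\leq R$ and all $k-1$
trials belonging to $(i,k)$ succeed.

These success events are independent and have probabilities $q_t^{k-1}$.

(a) Take $J=\{1\}$. The pairs \eqref{top} are fresh, since individual 1 ranks
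each the other way. Then ($*$) and $q_t\to q$ give the limiting distribution.
By Lemma 1, $|\wG_1(u)|\leq R$ at good profiles. So the exceptional events
change the expectation by $O(R\cdot R^{-4}+m\cdot m^{-2})=o(1)$.

(b) Fix $x\neq x'$, and let $J$ be the set of individuals with $x$ or $x'$ in
the top $R$ ranks. With probability $1-o(1)$, $|J|\leq R^2$ and nobody has
both there. Each pair in \eqref{top} then contains a uniformly distributed
alternative other than $x$ and $x'$, and is near for another member of $J$
with probability $O(R^3/m)$. So with probability $1-o(1)$ these pairs are
distinct and fresh. The $2R$ numbers of individuals having $x$, or $x'$, in
each of the top $R$ ranks are within total variation distance $O(R^2/m)$ of
independent Poisson variables with mean $n/m$.

Let $A_x$ count the individuals with $x\in\wG_i(u)$, and let $C_x$ count
those with $\wG_i(u)=\{x\}$. At good profiles only members of $J$ contribute.
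By ($*$) and Poisson thinning, $A_x$ and $A_{x'}$ converge to independent
Poisson variables with mean $\lambda/(1-q)$. Likewise $C_x$ and $C_{x'}$
converge to independent Poisson variables with mean
$\lambda\prod_{k\geq1}(1-q^k)$. By symmetry and Chebyshev's inequality, for
each fixed $k$ the fractions of alternatives with $A_x\geq k$ and with
$C_x\geq k$ converge in probability to the corresponding Poisson tails. Since
$\wG_T(u)=\{x:A_x\geq1\}$, (b) follows.

(c) For $\lambda=0$, use $\wG_{Pl}(u)\subseteq\wG_T(u)$. For $\lambda>0$, fix
$k$. With probability tending to one, some $w$ has $C_w\geq k$. Then $w$ is
ranked first at least $k$ times at every $v\sim u$, so every
$x\in\wG_{Pl}(u)$ has $A_x\geq k$. The limiting fraction of such $x$ tends to
zero as $k\to\infty$. \ $\square$

\section{Extensions: $\lambda>\lambda^*$}

Now let $\liminf n/m>\lambda^*$. Choose constants $\lambda>\lambda^*$ and
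$\varepsilon>0$ so that $N$ contains three disjoint groups: the
\textbf{targets} $1,\dots,R^2$, a group of $\lfloor\lambda m\rfloor$
\textbf{suppliers}, and a group of $\lfloor\varepsilon m\rfloor$
\textbf{reserves}. We will raise an arbitrary $x$ to the top for every
target. The reserves will lower $x$ in exchange, and the suppliers will make
it possible for them to do so.

Segments, scaffolds, sparseness, and $q_t$ now refer to the profile of the
suppliers alone, and scaffolds have depth at most $t$. Fix one scaffold for
each pair that has one. Two pairs \textbf{clash} if their scaffolds contain
segments of the same individual that share an alternative. In particular, a
pair with a scaffold clashes with itself.

\textbf{Lemma 9.} With probability $1-o(1)$, every pair clashes with at most
$\Delta=3R^{6t+2}=m^{o(1)}$ pairs, and every alternative lies in at most
$2m^{7/8}$ pairs without a scaffold.

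\textbf{Proof:} A scaffold has at most $R^{2t}$ segments, each overlapping at
most $3R^2$ segments of its owner. At a sparse profile a pair is an input of
at most $R^4$ segments. So a given segment lies in the scaffolds of at most
$R^{4t}$ pairs. This gives the first claim.

Fix $y$ and draw $z_1,\dots,z_{16}$ independently and uniformly from
$X\setminus\{y\}$. For each $r$ in turn, mark $y$ and $z_r$, and probe
$(y,z_r)$ to depth $t$ if it is fresh. Whatever has happened before, only
$m^{o(1)}$ values of $z_r$ prevent freshness. By Lemma 4 and the ideal tree,
we fail to find a scaffold with conditional probability at most $2m^{-1/4}$.
Abandonment has negligible probability, so all sixteen pairs lack scaffolds
with probability $O(m^{-4})$.

This probability is the sixteenth moment of the fraction of $z$ for which
$(y,z)$ lacks a scaffold. By Markov's inequality that fraction exceeds
$m^{-1/8}$ with probability $O(m^{-2})$. Argue likewise for $(z,y)$, and sum
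over $y$. \ $\square$

Fix orderings of the suppliers with these properties, and fix $x$. A reserve
has a \textbf{window} if $x$ is not at the top of that reserve's ordering and
has at least $R^3$ alternatives below it. The window is the list of the $R^3$
alternatives immediately below $x$. Its \textbf{needs} are the pairs $(b,a)$
with $a$ above $b$ in the list. A window is \textbf{usable} if all its needs
have scaffolds, no two of them clash, and none clashes with a need of the
window of a lower-numbered reserve.

\textbf{Lemma 10.} Each $y\neq x$ lies in at least $R^2$ usable windows with
probability $1-O(m^{-3})$.

\textbf{Proof:} The number of windows containing $y$ is binomial with mean
$(1+o(1))\varepsilon R^3$. It lies between $\varepsilon R^3/2$ and
$2\varepsilon R^3$ with probability $1-O(m^{-3})$. Condition on which
reserves have windows and which windows contain $y$, with their number in
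this range. The windows are independent uniform lists subject to these
conditions. Reveal first those that avoid $y$, and then the others in the
order of their owners. At any stage, call a pair \textbf{unavailable} if it
has no scaffold or clashes with a need of a revealed window.

Each window makes at most $R^6\Delta$ pairs unavailable. So there are always
$O(m^{15/8})$ unavailable pairs in all.

Next consider pairs containing $y$. They take part in at most $2m\Delta$
clashes. Any given pair is a need of a given window avoiding $y$ with
probability $O(R^6/m^2)$. So the number of clashes between pairs containing
$y$ and needs of such windows is a sum of independent terms, each at most
$R^6\Delta$, with total mean $O(R^6\Delta)$. By Chernoff's bound it is at
most $m^{1/2}$ with probability $1-O(m^{-3})$. Assume so. The windows
containing $y$ add only $m^{o(1)}$ unavailable pairs. Thus at every stage
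$O(m^{7/8})$ unavailable pairs contain $y$.

The next window containing $y$ therefore has an unavailable need with
conditional probability $O(R^6m^{-1/8})$. It has two clashing needs with
probability $O(R^{12}\Delta/m)$. To see this, take two different pairs of
positions in the window. Some position other than that of $y$ lies in just
one of them. Given the rest of the window, at most $\Delta$ entries in that
position produce a clash.

If neither event occurs, the window is usable. Together they have conditional
probability at most $m^{-1/9}$. So thirty or more of these windows are
unusable with probability at most
$(2\varepsilon R^3m^{-1/9})^{30}=O(m^{-3})$. Finally,
$\varepsilon R^3/2-30\geq R^2$. \ $\square$

\textbf{Proof of Theorem 3:} With probability $1-o(1)$, the conclusion of
Lemma 10 holds for all $x$ and $y$ at once. Take any $x$. For each $y\neq x$,
assign to the $R^2$ targets different usable windows containing $y$.

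Raise $x$ one rank at a time for each target. Suppose $y$ is immediately
above $x$ for target $i$, and let $j$ own the window assigned to $i$ and $y$.
The members of this window that have not yet passed $x$ include $y$, and they
lie directly below $x$ in their original order. Move $y$ up past those above
it. To pass $a$, use Lemma 2 on the need $(y,a)$ to bring $y$ immediately
above $a$ for a supplier, and then apply a transposition pair via that
supplier and $j$. When $y$ is immediately below $x$ for $j$, transpose $x$
and $y$ for $j$ and $i$.

Each need is used at most once, and the needs of usable windows do not clash
with one another. So every scaffold is intact when it is called on. We reach
a profile $v\sim u$ at which all targets rank $x$ first. Hence
$x\in\wG_1(u)\subseteq\wG_T(u)$.

Finally, let $n=O(m)$. With probability $1-o(1)$, every alternative is in the
top $R+1$ ranks for fewer than $R^2$ individuals at $u$. The reserves keep
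their tops, the suppliers only rearrange disjoint segments, and individuals
outside the three groups are untouched. So the top of each non-target at $v$
was in that individual's top $R+1$ ranks at $u$. Since $x$ is ranked first at
least $R^2$ times at $v$, we have $G_{Pl}(v)=\{x\}$. \ $\square$

The closest earlier results are exact statements on the full domain. Kelly
and Qi (2018) show that our three rules are unbalanced, and the theorem of
Kelly (2019) for $m=3$ identifies $\wG_T$ in that case. Ding, Holliday, and
Pacuit (2025) study balancedness under the name Preferential Compensation.
For variable populations, they show that together with invariance under
adding two reversed orderings it characterizes the rules based on majority
margins. Their example of a balanced rule not determined by pairwise counts
changes the Borda rule only at profiles with no transposition pair, and
Kelly's counterexamples likewise use specially built profiles. Theorems 2 and
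3 concern almost all profiles, and they use no condition relating different
populations. As for method, the sets $S_s$ form a bootstrap percolation
process. Passing to a witness of intermediate size, as in Lemma 8, is an idea
of Aizenman and Lebowitz (1988). The transition is analogous to the freezing
threshold for colorings of random graphs [see Molloy (2012)].

\end{document}
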